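# Smaller Keys Make Attention Identifiability Intractable

Claude

*Autonomous unpublished manuscript*

## Abstract

The attention weights of a Transformer head are identifiable if no other weights that the head can generate give the same output. Bhardwaj et al. (2021) observed that the key size $d_k$ restricts these alternatives, and postulated that alternatives are hard to construct. We ask how hard it is, computationally, to tell whether one exists. For heads of fixed size, the answer changes exactly at the value size $d_v$. If $d_k\ge d_v$, one rank computation decides every instance. If $d_k<d_v$, the problem is coNP-hard, and even identifiable weights cannot be recovered in polynomial time unless NP = RP. If $4\le d_k<d_v$, the weights consistent with an output can form any nonempty compact real algebraic set, up to homeomorphism. Deciding whether an alternative exists is then at least as hard as the existential theory of the reals.

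## 1 Introduction

The attention weights of a Transformer (Vaswani et al., 2017) are often read as an account of which tokens mattered. This reading is doubtful when different weights lead to the same result (Jain and Wallace, 2019; Wiegreffe and Pinter, 2019).

Brunner et al. (2020) showed that on long inputs the weights can be moved along a null space without changing a head's output. Bhardwaj et al. (2021) objected that the new weights must also come from logits of rank at most $d_k$. None of their randomly sampled alternatives met this constraint. They recommended smaller keys, reasoning that weights are more likely to be identifiable when alternatives are harder to obtain.

In this work, we study that hardness as a computational question. We fix the head size and let only the sequence length grow. The analysis proceeds as follows:

- For $d_k\ge d_v$, the rank constraint never restores identifiability (§3.1).
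- For $d_k<d_v$, a single spare value coordinate lets a head impose an exact system of moment equations on its keys (§3.2).
- Such systems encode Subset Sum (§3.3). For $d_k\ge4$ they encode polynomial equations (§4).

To our knowledge, the complexity of this question has not been studied. Naim and Asher (2024) continue the null-space analysis without the rank constraint. Henry et al. (2024) and Kim and Kim (2026) identify model parameters from the function computed. Ataei (2026) proves that bounding a head's output over boxes of inputs is NP-hard. Our closest precedents lie outside this literature: hardness of uniqueness in discrete tomography (Gardner et al., 1999), universality of line-sum constraints (De Loera and Onn, 2006), and the universality theorem of Mnëv (1988).

Our contributions are:

- A dichotomy between polynomial time and coNP-hardness that covers every pair $(d_k,d_v)$ (Theorems 3.2 and 3.5).
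- Universality and $\forall\mathbb R$-hardness for every fixed $4\le d_k<d_v$ (Theorem 4.2).
- Hardness at inverse-polynomial precision when $d_v$ may grow (Proposition 5.1).

## 2 Background

### 2.1 Attention Head

On $d_s$ tokens, a head forms queries and keys $Q,K\in\mathbb R^{d_s\times d_k}$ and values $V\in\mathbb R^{d_s\times d_v}$. With output projection $D$, it computes
$$A=\operatorname{softmax}\big(QK^\top/\sqrt{d_k}\big),\qquad H=AT,\qquad T=VD .$$
Our constructions use $D=[I,0]$, so there we identify $T$ with $V$.

We call a matrix *obtainable* if it is the row-wise softmax of a matrix of rank at most $d_k$. Fix any reference token $j_0$. A positive row-stochastic matrix $A'$ is obtainable exactly when
$$\operatorname{rank}\big(\log(A'_{ij}/A'_{ij_0})\big)_{i,j}\le d_k .\tag{1}$$
Indeed, this matrix is itself a logit matrix for $A'$. It arises from any other one by subtracting one column from all columns, which cannot raise the rank.

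### 2.2 Hard Problems

Subset Sum and Exact Cover by 3-Sets are NP-complete (Garey and Johnson, 1979). The standard reductions from SAT to Subset Sum preserve the number of solutions. Hence, by Valiant and Vazirani (1986), a polynomial-time algorithm that solves all Subset Sum instances with exactly one solution would give NP = RP.

The class $\exists\mathbb R\supseteq\mathrm{NP}$ consists of the problems reducible to solvability of polynomial equations over the reals. Their complements form $\forall\mathbb R$. The problem ETR-INV asks whether equations of the forms $x=1$, $x+y=z$ and $xy=1$ have a common solution with all variables in $[1/2,2]$. It is $\exists\mathbb R$-complete (Abrahamsen et al., 2018, Theorem 7).

## 3 Complexity of Identifiability

**Definition 3.1.** The *fibre* of an obtainable matrix $A$ is
$$\mathcal F(A,T)=\{A'\text{ obtainable}:A'T=AT\}.$$
We call $A$ *identifiable* if $\mathcal F(A,T)=\{A\}$.

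With $A'=A+\tilde A$, these are constraints P1–P4 of Bhardwaj et al. (2021).

The problem $\mathrm{Ident}(d_k,d_v)$ asks whether $A$ is identifiable, given rational $A$ and $T$ with $\operatorname{rank}T\le d_v$. To certify that $A$ is obtainable, the input includes integer matrices $Q,K$ with $d_k$ columns such that $A_{ij}\propto2^{Q_i\cdot K_j}$ in each row. Using base 2 only rescales the queries.

### 3.1 A Rank Test Suffices for $d_k\ge d_v$

The proof starts from the classical exponential form of maximum-entropy distributions (Jaynes, 1957).

**Theorem 3.2.** *Let $d_k\ge d_v\ge1$. An obtainable $A$ is identifiable if $\operatorname{rank}[T,\mathbf 1]=d_s$. Otherwise its fibre is infinite. In particular, $\mathrm{Ident}(d_k,d_v)$ is in P.*

*Proof.* Every $A'$ in the fibre satisfies $(A'-A)[T,\mathbf 1]=0$, which gives the first claim.

Otherwise, let the columns of $[W,\mathbf 1]$ be a basis of the column space of $[T,\mathbf 1]$, and take $z\ne0$ orthogonal to this space. Then $W$ has at most $d_k$ columns. For row-stochastic $A'$, the equation $A'T=AT$ is equivalent to $A'W=AW$.

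For each row $a_i$ of $A$, maximize entropy over probability vectors $a$ with $aW=a_iW$. A positive vector is feasible, and entropy has infinite slope at a zero coordinate, so the maximizer is positive. By Lagrange multipliers it equals $\operatorname{softmax}(Wq_i)$ for some $q_i$.

If all these maximizers are uniform, set every row to $\mathbf 1/d_s+\tau z$. For small $\tau$ this gives infinitely many elements of the fibre, each with logit rank at most one.

Otherwise, say $q_1\ne0$, and put $W_\tau=W+\tau zq_1^\top$. At $\tau=0$, the Jacobian of $q\mapsto W^\top\operatorname{softmax}(W_\tau q)$ is the covariance of the rows of $W$ under a positive distribution. It is invertible because $[W,\mathbf 1]$ has independent columns.

The implicit function theorem gives continuous $q_i(\tau)$, with $q_i(0)=q_i$, such that the matrix with rows $\operatorname{softmax}(W_\tau q_i(\tau))$ lies in the fibre. The inner product of $z$ with the logarithm of its first row is $\tau\|z\|^2\,q_1\cdot q_1(\tau)$. This is continuous and nonconstant, so the fibre is infinite. ∎

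### 3.2 Moment Equations when $d_k<d_v$ (the role of one spare coordinate)

We write $p^q=\prod_a p_a^{q_a}$, and $e_a$ for the unit vectors.

**Definition 3.3.** A *moment system* consists of

- a finite set $\mathcal Q\subset\mathbb Z^{d_k-1}$ containing $0$ and all $e_a$;
- real *labels* $w_1,\dots,w_N$, where $N\ge10|\mathcal Q|$;
- *planted* bits $c_j\in\{0,1\}$, not all zero, and planted points $p_j\in\mathbb R_{>0}^{d_k-1}$ whose coordinates are integer powers of 2.

A *solution* is a choice of $c'_j\in\{0,1\}$ and $p'_j\in\mathbb R_{>0}^{d_k-1}$ such that
$$\sum_{j:\,c'_j=b}(1,w_j)\,(p'_j)^q=\sum_{j:\,c_j=b}(1,w_j)\,p_j^q\qquad(b\in\{0,1\},\ q\in\mathcal Q).\tag{2}$$
When $d_k=1$, we have $\mathcal Q=\{0\}$ and $p^0=1$.

**Proposition 3.4.** *Let $1\le d_k<d_v$. For every moment system there is a pair $(A,T)$, with $\operatorname{rank}T=d_v$, whose fibre is homeomorphic to the set of solutions. For rational labels, the pair can be computed in polynomial time when $\mathcal Q$ and the $\log_2p_j$ are written in unary.*

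The idea is to add anchor tokens whose weights reveal the queries. There may be too few output coordinates to reveal the labelled moments separately, so one coordinate carries both an anchor and a small multiple of those moments. We show that the two signals separate exactly.

*Proof.* **Construction.** Rescale the labels so that $|w_j|\le1$. Use the tokens $1,\dots,N$ and anchors $\alpha_0,\dots,\alpha_{d_v-1}$, so $d_s=N+d_v$. Write $*$ for $\alpha_{d_k}$.

Give each row a type $(q,s)\in\mathcal Q\times\{-4,\dots,5\}$, using every type at least once. For a row $i$ of type $(q,s)$, put
$$R_{ij}=p_j^q\,2^{-c_js},\qquad R_{i*}=2^s,\qquad R_{i\alpha_a}=2^{q_a}\quad(1\le a<d_k),\tag{3}$$
and put 1 at the other anchors. Normalizing the rows of $R$ gives $A$. It is obtainable with the integer queries $(q,s)$ and integer keys.

Let $B\ge2$ be an integer that bounds all row sums of $R$ and all $1/p_j^q$. Note that $N\le B$. Set $\varepsilon=B^{-C}$ for a large absolute integer constant $C$. The values of the anchors are the $d_v$ unit vectors. The value of token $j$ is $\varepsilon w_j$ times the value of $*$.

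For a positive row-stochastic $A'$, let $R'$ be obtained by dividing each row by its entry at $\alpha_0$. The output coordinate of $\alpha_0$ is the reciprocal of the row sum of $R'$. Hence $A'T=AT$ holds exactly when $R'$ agrees with $R$ at all anchors except $*$, and
$$R'_{i*}+\varepsilon\sum_jw_jR'_{ij}=R_{i*}+\varepsilon\sum_jw_jR_{ij},\tag{4}$$
$$R'_{i*}+\sum_jR'_{ij}=R_{i*}+\sum_jR_{ij}.\tag{5}$$

Substituting a solution of (2) into (3) therefore gives an element of the fibre. This map is continuous. The solution can be read back continuously from rows of types $(e_a,0)$ and $(0,1)$. It remains to prove that every $A'\in\mathcal F(A,T)$ arises in this way.

Below, $O^*(x)$ denotes a quantity of absolute value at most $B^{C'}x$, where $C'$ is an absolute constant independent of $C$.

**Step 1: Factoring the alternative.** Write $R'_{i*}=2^{\sigma_i}$. The row sums of $R'$ are at most $B$, so (4) gives $\sigma_i=s+O^*(\varepsilon)$.

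In $\log_2R'$, take rows of types $(e_a,0)$ and $(0,1)$ and the columns $\alpha_1,\dots,\alpha_{d_k}$. They form a triangular matrix with nonzero diagonal. By (1), these columns span the column space. Hence there are positive vectors $p'_j$ and reals $\theta_j$ such that, in every row,
$$R'_{ij}=(p'_j)^q\,2^{-\theta_j\sigma_i}.$$

**Step 2: Each $\theta_j$ is close to a bit.** Rows of types $(0,\pm1)$ give $|\theta_j|\le2\log_2B$. Equation (5) for type $(0,s)$ then gives
$$\sum_j2^{-\theta_js}=\sum_j2^{-c_js}+O^*(\varepsilon).$$
Combine these equations for $s=0,\dots,4$ with the coefficients of $\chi(u)=(u-1)^2(2u-1)^2$. Since $\chi(2^{-c_j})=0$, we get $\sum_j\chi(2^{-\theta_j})=O^*(\varepsilon)$. Thus
$$\theta_j=c'_j+\delta_j,\qquad c'_j\in\{0,1\},\quad\delta_j=O^*(\sqrt\varepsilon).$$

**Step 3: All errors vanish.** Fix $q\in\mathcal Q$, and put $\pi_j=p_j^q$ and $\pi'_j=(p'_j)^q$. Define
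$$f(\sigma)=\sum_j\pi_j2^{-c_j\sigma}=\beta_0+\beta_12^{-\sigma},\qquad g(\sigma)=\varepsilon\sum_jw_j\pi_j2^{-c_j\sigma}.$$
Here $1/B\le\beta_1\le B$. Define $\hat f$ and $\hat g$ by the same sums, with $\pi'_j,\theta_j$ in place of $\pi_j,c_j$. For $b\in\{0,1\}$, let
$$m_{b,0}=\sum_{c'_j=b}\pi'_j-\sum_{c_j=b}\pi_j,\qquad m_{b,n}=\sum_{c'_j=b}\pi'_j\frac{(-\delta_j\ln2)^n}{n!}\quad(n=1,2).$$
Let $u_{b,0},u_{b,1}$ be defined like $m_{b,0},m_{b,1}$, with each summand multiplied by $\varepsilon w_j$. Let $\mu$ be the largest absolute value of these ten numbers, and set
$$X(\sigma)=\sum_{b}\sum_{n\le2}m_{b,n}\sigma^n2^{-b\sigma},\qquad U(\sigma)=\sum_{b}\sum_{n\le1}u_{b,n}\sigma^n2^{-b\sigma}.$$
Since $\sum_j\pi'_j\delta_j^2=O(\mu)$, Taylor expansion in $\delta_j$ gives, for $|\sigma|\le6$,
$$\hat f-f=X+O^*(\sqrt\varepsilon\,\mu),\qquad\hat g-g=U+O^*(\varepsilon\mu).$$

Take any row $i$ of type $(q,s)$, and put $h=(\sigma_i-s)\ln2=O^*(\varepsilon)$. Equations (4) and (5) state that
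$$2^{\sigma_i}+\hat g(\sigma_i)=2^s+g(s),\qquad 2^{\sigma_i}+\hat f(\sigma_i)=2^s+f(s).$$
Expanding around $s$, we obtain
$$h\big(2^s+O^*(\varepsilon)\big)=-U(s)+O^*(\varepsilon\mu),$$
$$h\big(2^s-\beta_12^{-s}+O^*(\varepsilon)\big)=-X(s)+O^*(\sqrt\varepsilon\,\mu).$$
The first equation gives $h=O(\mu)$. Eliminating $h$ gives
$$X(s)-U(s)+\beta_14^{-s}U(s)=O^*(\sqrt\varepsilon\,\mu)\qquad(s=-4,\dots,5).\tag{6}$$

The left side of (6) is a combination of ten functions: $s^n$ and $s^n2^{-s}$ for $n\le2$, and $s^n4^{-s}$ and $s^n8^{-s}$ for $n\le1$. They form a basis of the solutions of a linear recurrence of order ten. Their values at our ten consecutive integers therefore form a fixed invertible matrix.

It follows that every coefficient in (6) is $O^*(\sqrt\varepsilon\,\mu)$. The coefficients are $m_{b,2}$, together with $m_{b,n}-u_{b,n}$ and $\beta_1u_{b,n}$ for $n\le1$. Since $\beta_1\ge1/B$, we get $\mu=O^*(\sqrt\varepsilon\,\mu)$. For large $C$ this forces $\mu=0$.

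Now $m_{b,2}=0$ gives $\delta_j=0$, and $h=O(\mu)$ gives $\sigma_i=s$. The equations $m_{b,0}=u_{b,0}=0$ are (2). As $q$ was arbitrary, $A'$ comes from the solution $(c',p')$. ∎

### 3.3 Hardness for Every $d_k<d_v$

Take $p_j=\mathbf 1$ and $\mathcal Q=\{0,\pm e_a\}$. Summing (2) over $b$ gives
$$\sum_j\big(p'_{ja}+1/p'_{ja}-2\big)=0,\tag{7}$$
so $p'_j=\mathbf 1$. The solutions are thus the sets of tokens with the same size and label sum as the planted set $\{j:c_j=1\}$.

**Theorem 3.5.** *Fix $1\le d_k<d_v$. Then $\mathrm{Ident}(d_k,d_v)$ is coNP-hard. Moreover, unless NP = RP, no polynomial-time algorithm computes $A$ from $(T,H)$ on all identifiable instances.*

*Proof.* Take a Subset Sum instance with positive integers $a_1,\dots,a_r$ and target $\tau>0$. Append $r+20d_k$ zeros. The instance is solvable exactly when some $r$ of these labels sum to $\tau$.

Choose an integer $\Lambda>\tau+\sum a_i$. Add a planted set of $r$ labels, consisting of $r-1$ copies of $\Lambda$ and one copy of $\tau-(r-1)\Lambda$. Suppose a set with sum $\tau$ contains $i$ labels of the first kind and $e\in\{0,1\}$ of the second. The size of $\Lambda$ forces $i=e(r-1)$, so the set contains all planted tokens or none. Hence a second solution exists exactly when the Subset Sum instance is solvable. Proposition 3.4 gives the first claim.

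For the second claim, take an instance with a unique solution. Use its integers as labels, padded with $20d_k$ integers larger than $\tau$, and regard the unknown solution as the planted set. The resulting $A$ is identifiable.

With $B=32d_s$, both $T$ and $H$ can be computed from the labels, $\tau$ and the size of the solution. Try every size, run the supposed algorithm within its time bound, and test the set shown in a row of type $(0,1)$. The correct size reveals the solution, so NP = RP by §2.2. ∎

## 4 Universality of the Fibre

With $d_k\ge4$, each point $p_j$ has at least three coordinates $(x_j,y_j,z_j)$. We use $y_j$ and $z_j$ to assign token $j$ to a *red* and a *blue* cluster. The clusters impose linear equations on the $x_j$, much as line sums do in De Loera and Onn (2006). One further exponent imposes a quartic equation.

**Proposition 4.1.** *Let $d_k\ge4$. Let $\Phi\ge0$ be a polynomial of degree at most four in $\xi_1,\dots,\xi_r$, with $\Phi(0)=0$ and compact zero set $Z$. Some moment system has a solution set homeomorphic to $Z$. If $\Phi$ is rational and $Z\subseteq[-2,2]^r$, the system can be built in polynomial time, in the encoding of Proposition 3.4.*

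*Proof.* **Step 1: Decomposing $\Phi$.** Define
$$\psi(t)=2(1+t)^4+(4-2t)^4-258=-504t+396t^2-120t^3+18t^4.$$
This function is strictly convex, with $\psi(-1)=1038$ and $\psi(2)=-96$. So each value in $(-96,96)$ is attained at exactly one $t\in(-1,2)$, and this $t$ depends continuously on the value.

List twice each linear form $\lambda(\xi_{i_1}+\dots+\xi_{i_e})$ with $\lambda,e\in\{1,2,3,4\}$, allowing repeated indices. Call the list $\ell_1,\dots,\ell_M$, ordered so that $\ell_i=\xi_i$ for $i\le r$. Then $M=O(r^4)$, and each form has nonnegative integer coefficients with sum at most 16.

After rescaling the variables of $\Phi$, we may assume that
$$|\ell_m(\xi)|<1\quad\text{and}\quad\sum_{m=1}^M|\psi(\ell_m(\xi))|<96\qquad(\xi\in Z).\tag{8}$$
When $Z\subseteq[-2,2]^r$, shrinking $Z$ by the factor $400M$ suffices.

All four coefficients of $\psi$ are nonzero. By Vandermonde inversion, the polynomials $\psi(\lambda\ell)$ for $\lambda=1,\dots,4$ span $\ell,\ell^2,\ell^3,\ell^4$. We also have the polarization identity
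$$e!\,\xi_{i_1}\cdots\xi_{i_e}=\sum_{\emptyset\ne I\subseteq\{1,\dots,e\}}(-1)^{e-|I|}\Big(\sum_{a\in I}\xi_{i_a}\Big)^e.$$
Together these yield coefficients $\gamma_m$, rational if $\Phi$ is, with
$$\Phi=\sum_{m=1}^M\gamma_m\psi(\ell_m).$$

Put $\gamma_0=0$, $\rho=16M+1$ and $L=6\rho+1$. We may assume that any two of $\gamma_0,\dots,\gamma_M$ differ by more than $2L$. To arrange this, take an integer $G>2L+2\max|\gamma_m|$. In the $n$th pair of repeated forms, add $nG$ to one coefficient and subtract it from the other.

**Step 2: Tokens and clusters.** For $0\le m\le M$, *module $m$* has one token for each integer $a\in[-L,L]$. This token has label $\gamma_m+a$. Its planted $x$-coordinate is 4 if $3\mid a$, and 1 otherwise. Within each module we define:

- red clusters $\{3i-1,3i,3i+1\}$ for $|i|\le2\rho$;
- blue *link* clusters $\{6i+1,6i+3,6i+5\}$ for $-\rho\le i<\rho$;
- *positive ports* $\{6i,6i+2,6i+4\}$ and *negative ports* $\{-6i,-6i-2,-6i-4\}$ for $1\le i<\rho$.

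The links and ports are pairwise disjoint.

For each $m>r$, form a blue *equation* cluster. It contains one negative port of module $m$. For each $1\le i\le r$, it also contains as many positive ports of module $i$ as the coefficient of $\xi_i$ in $\ell_m$. There are enough ports to use none twice.

Add *padding* tokens, forming one more red cluster. They have $x=1$ and a common label $w_*>0$ that exceeds all other labels. All tokens not yet in a blue cluster form one last blue cluster.

Number the red clusters from 1 in increasing order of their labels, and number the blue clusters from 1 in any order. A token in red cluster $n$ and blue cluster $n'$ gets $y=2^n$ and $z=2^{n'}$. All further coordinates equal 1, and all $c_j=1$.

Let $J$ be twice the total number of clusters. The set $\mathcal Q$ consists of
$$(0,n,n'),\quad(1,n,0),\quad(1,0,n)\quad(0\le n,n'\le J),\qquad\text{and}\quad(4,0,0),$$
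extended by zeros, together with $\pm e_a$ for $4\le a<d_k$. It does not depend on the number of padding tokens, which we set to $10|\mathcal Q|$. All counts and exponents are polynomial in $r$.

**Step 3: The clusters are forced.** Consider any solution. Equation (2) with $b=0$ and $q=0$ gives $c'_j=1$ for all $j$. Equation (7) fixes all coordinates after the third.

The exponents $(0,n,0)$ give
$$\sum_j\prod_{n=1}^{J/2}(y'_j-2^n)^2=0.$$
So every $y'_j$ lies in $\{2,4,\dots,2^{J/2}\}$, and likewise every $z'_j$. By Lagrange interpolation on this grid, the exponents $(0,n,n')$ fix the number and the label sum of the tokens at each position $(y,z)$.

The first red cluster consists of the smallest labels, so no other set of its size has its label sum. Removing it and repeating gives $y'_j=y_j$ for all $j$. A subset of three distinct numbers is determined by its size and sum, so $z'_j=z_j$ within each red triple. The counts alone give $z'_j=z_j$ for the padding.

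**Step 4: The linear equations.** Put $\Delta_j=x'_j-x_j$. By Vandermonde inversion, the equations for $(1,n,0)$ and $(1,0,n)$ now say exactly that
$$\sum_{j\in\mathcal C}\Delta_j=0\quad\text{and}\quad\sum_{j\in\mathcal C}w_j\Delta_j=0\qquad\text{for every cluster }\mathcal C.\tag{9}$$

On three labels in arithmetic progression, (9) means that $\Delta=(t,-2t,t)$ for some $t$. This applies to every red triple and every link. A link meets three consecutive red triples in an end, the middle and an end, so it equates their parameters. Thus module $m$ has a single parameter $t_m$, with
$$x'=4-2t_m\ \text{ if }3\mid a,\qquad x'=1+t_m\ \text{ otherwise}.$$
These coordinates are positive exactly when $-1<t_m<2$.

A positive port of module $m$ contributes $(0,6t_m)$ to the two sums in (9), and a negative port contributes $(0,-6t_m)$. Write $\xi=(t_1,\dots,t_r)$. The equation clusters then say exactly that $t_m=\ell_m(\xi)$ for $1\le m\le M$.

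On the padding, (9) says that the mean of $x'$ is 1. The equations of the last blue cluster follow by subtracting those of the other blue clusters from the sum of the red ones.

**Step 5: The quartic equation.** Let $E$ be the sum of $(x'_j)^4-1$ over the padding. By strict convexity, $E\ge0$, with equality only if all these $x'_j$ equal 1.

Each module has $\nu=4\rho+1$ red triples and is symmetric under $a\mapsto-a$. So the two equations for the exponent $(4,0,0)$ are
$$\nu\sum_{m=0}^M\psi(t_m)+E=0,\qquad\nu\,\Phi(\xi)+w_*E=0.$$
The second holds exactly when $\xi\in Z$ and $E=0$. By (8), the first then determines a unique $t_0\in(-1,2)$, which is continuous in $\xi$.

Conversely, for any $\xi\in Z$ these choices are positive by (8) and satisfy every equation. Hence $\xi$ parametrizes the solutions homeomorphically. ∎

**Theorem 4.2.** *Fix $4\le d_k<d_v$. Every nonempty compact real algebraic set is homeomorphic to $\mathcal F(A,T)$ for some obtainable $A$ and real $T$ of rank $d_v$. Moreover, $\mathrm{Ident}(d_k,d_v)$ is $\forall\mathbb R$-hard.*

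*Proof.* Translate the algebraic set so that it contains 0. Introduce a variable for each nonconstant monomial up to the degree of its equations. This presents a homeomorphic set, still containing 0, by equations of degree at most two. Let $\Phi$ be the sum of their squares, and apply Propositions 4.1 and 3.4.

For hardness, take an ETR-INV instance. Replace the constant 1 by a new variable $\eta$ with $\eta^2=\eta$. For each original variable $x$, add a variable $u_x$ and the equation
$$(2x-\eta)(2\eta-x)=u_x^2.$$
If $\eta=0$, all variables must vanish, and this is a solution. If $\eta=1$, we recover the original instance together with its range $[1/2,2]$.

All solutions lie in a cube $[-2,2]^r$, and a nonzero one exists exactly when the instance is solvable. The sum of squares of the equations therefore yields, in polynomial time, an $A$ that is identifiable exactly when the instance is unsolvable. ∎

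## 5 Results and Discussion

| Head size | Deciding identifiability | Fibre |
|---|---|---|
| $d_k\ge d_v$ | in P | one point or infinite |
| $1\le d_k<d_v$ | coNP-hard | can contain isolated alternatives |
| $4\le d_k<d_v$ | $\forall\mathbb R$-hard | can be any nonempty compact real algebraic set |

**The regular Transformer.** The sampling experiment of Bhardwaj et al. (2021) has $d_k=d_v=64$ and $d_s\ge66$. By Theorem 3.2, every attention matrix in it has infinitely many obtainable alternatives, although sampling found none.

**Smaller keys.** For $d_k<d_v$, their postulate that alternatives are hard to construct holds in the worst case, unless P = NP. A failed search nevertheless does not establish identifiability. Theorem 4.2 gives fibres with exactly two points, and no small perturbation of $A$ reaches the second. For $d_k\ge4$, unidentifiability has no general system of short, efficiently checkable certificates unless $\mathrm{NP}=\exists\mathbb R$.

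**Precision.** The reductions above use polynomially many bits. If $d_v$ may grow, logarithmically many suffice.

**Proposition 5.1.** *Let $d_k=1$, let $T$ have entries in $\{0,1\}$, and let $d_v$ be part of the input. For some absolute constant $C$, it is NP-hard to distinguish the following cases, even with bounded logits:*

1. *Some $A'\in\mathcal F(A,T)$ differs from $A$ by a factor of 32 in some entry.*
2. *Every obtainable $A'$ with $\|A'T-AT\|_{\max}\le d_s^{-C}$ is entrywise within a factor $1+1/d_s$ of $A$.*

*Proof.* Take an Exact Cover by 3-Sets instance on $3t$ elements, where we may assume $t\ge10$. Use the incidence vectors of its sets as vector labels $w_j$. Plant $t$ further tokens, one labelled $\mathbf 1$ and the others $\mathbf 0$. A set of $t$ tokens with label sum $\mathbf 1$ is either the planted set or an exact cover.

Define $R$ by (3), with the two anchors $\alpha_0$ and $*$. Give them the values $(1,0,\mathbf 0)$ and $(0,1,\mathbf 0)$, and give token $j$ the value $(0,0,w_j)$. An exact cover yields case 1 in a row with $s=5$.

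Suppose there is no exact cover. Put $B=32d_s$ and $\varepsilon=d_s^{-C}$, and take an obtainable $A'$ with output error at most $\varepsilon$. Since $A_{i\alpha_0}\ge1/B$, the quantities $R'_{i*}$ and $\sum_j(1,w_j)R'_{ij}$ are within $O^*(\varepsilon)$ of those for $R$. This is all that Steps 1 and 2 of Proposition 3.4 need, so
$$R'_{ij}=2^{-c'_js}+O^*(\sqrt\varepsilon)\qquad\text{for some bits }c'_j.$$

At $s=1$, the vectors $\sum_j(1,w_j)2^{-c'_j}$ and $\sum_j(1,w_j)2^{-c_j}$ have entries in $\frac12\mathbb Z$ and differ by $O^*(\sqrt\varepsilon)$. For large $C$ they are equal. So $c'$ selects $t$ tokens with label sum $\mathbf 1$, which forces $c'=c$. All entries of $R$ are at least $1/32$, so case 2 follows. ∎

**Limitations.** The hardness results concern worst-case instances and say nothing about typical trained heads. They are lower bounds only. The definition of the fibre involves exponentials, and we do not claim that $\mathrm{Ident}$ belongs to $\forall\mathbb R$.

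## 6 Conclusion

This work asked whether the identifiability of attention weights can be checked efficiently. Unless P = NP, it can be checked for a fixed head size exactly when $d_k\ge d_v$, and there the rank constraint has no effect on the answer. With $4\le d_k<d_v$, the fibres of a single head realize all nonempty compact real algebraic sets. We leave open whether this universality holds at fixed value size for keys of size one, two and three.
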